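\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Prediction for Sparse \& High-Dimensional-Output\\ Regression via Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse \& High-dimensional-Output REgression (SHORE) predicts an $s$-sparse output in $\R^K$ from a regression trained on $m\ll K$ random projections of the outputs. Li, Chen and Wang proved that, up to an estimation term, its risk is at most $4+\epsilon$ times the best linear risk with probability $1-\tau$ when $m\gtrsim\epsilon^{-2}s\log(K/\tau)$. This paper determines the optimal factor. It is $2-1/(s+1)$ for real or nonnegative outputs and $2$ for binary outputs. No feasible sparse predictor can guarantee less, even without compression. With the training stage unchanged, an efficient randomized decoder attains this factor up to an additive $\epsilon$ with $m=O(s\log(K/s)+\epsilon^{-1}\log(1/\tau))$. On average over compression matrices that have a restricted isometry property, the first term alone suffices and there is no $\epsilon$. We prove lower bounds for both terms and find the optimal factor for every larger output sparsity. We also replace $K$ by $s\log(eK/s)$ in the estimation term.
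\end{abstract}

\section{Introduction}

Multi-output regression learns to predict a vector $y\in\R^K$ from an input $x\in\R^d$. In applications such as document tagging, $K$ is very large, each output has at most $s\ll K$ nonzero entries, and a useful prediction must also be sparse. Li, Chen and Wang~\cite{LCW} call this model SHORE. Outputs lie in
\[
\cY_s:=\{y\in\cF:\|y\|_0\le s\},\qquad \cF\in\big\{\R^K,\ \R^K_+,\ \{0,1\}^K\big\}.
\]
Their framework draws a Gaussian matrix $\Phi\in\R^{m\times K}$, fits a least squares regressor $\widehat W$ to the compressed outputs $\Phi y$, and predicts the nearest feasible point
\begin{equation}\label{eq:nearest}
\widehat y\in\arg\min_{v\in\cY_s}\|\Phi v-\widehat Wx\|^2 .
\end{equation}
Let $\cL(Z):=\E\|y-Zx\|^2$ be the uncompressed linear risk, with minimizer $Z_*$. For subGaussian samples and $m\gtrsim\delta^{-2}s\log(K/\tau)$, their main guarantee \cite[Theorems 3--4, Remark 5]{LCW} is
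\begin{equation}\label{eq:old}
\E\|\widehat y-y\|^2\le\frac{4}{1-\delta}\,\E\|\Phi y-\widehat Wx\|^2
\le\frac{4}{1-\delta}\Big[(1+\delta)\cL(Z_*)+\widetilde O\Big(\frac{(K+\Gamma)d}{n}\Big)\Big].
\end{equation}
Here $n$ is the sample size, $\Gamma:=\|Z_*\|_F^2+\|\E(y-Z_*x)\|^2$, and the failure probability is $O(\tau)$.

The factor $4$ persists as $n$ and $m$ grow, and the estimation term is linear in $K$. This leads to the question studied here:
\begin{center}
\emph{How much accuracy must a sparse prediction lose, and how much of that loss is due to compression?}
\end{center}

\subsection{Contributions and Paper Organization}

\textbf{1.} We give a new prediction stage, with the same order of cost as the iterative method of~\cite{LCW}. It replaces $4(1+\delta)/(1-\delta)$ in~\eqref{eq:old} by
\[
\kappa+O\Big(\frac{\log(4/\tau)}{m}\Big),\qquad
\kappa=\begin{cases}2-\frac1{s+1}&\text{if }\cF=\R^K\text{ or }\R_+^K,\\ 2&\text{if }\cF=\{0,1\}^K,\end{cases}
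\]
as soon as $m\gtrsim s\log(K/s)+\log(4/\tau)$. Its average factor is $\kappa$ itself. The result holds for arbitrary samples and extends to $k$-sparse predictions with $k\ge s$ (Theorem~\ref{thm:main}). The decoder is randomized: every prediction is feasible, and the loss is averaged over one uniform random number.

\textbf{2.} For every closed set $\cF$ we halve the constant in the first inequality of~\eqref{eq:old} (Theorem~\ref{thm:general}). Under the distributional assumption of~\cite{LCW}, we replace $K$ by $s\log(eK/s)$ in the second (Theorem~\ref{thm:iid}).

\textbf{3.} We show that $\kappa$ is optimal among all feasible predictors, and that~\eqref{eq:nearest} cannot guarantee a factor below $4$ on binary outputs. We also prove lower bounds that match the number of rows and, for small $\tau$, the term $\log(4/\tau)/m$ (Theorem~\ref{thm:lower}).

Section~\ref{sec:lit} discusses earlier work, Section~\ref{sec:main} states the results, and Section~\ref{sec:conc} concludes. Proofs are in the appendix.

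\paragraph{Notation.}
The norm $\|\cdot\|$ is Euclidean and $e_1$ is the first basis vector. The vector $u_S$ agrees with $u$ on $S$ and vanishes elsewhere, and $u_+$ is the positive part of $u$. The map $H_\ell$ keeps the $\ell$ entries of largest magnitude, with ties broken by index, and $\|u\|_{(\ell)}:=\|H_\ell(u)\|$. We write $[t]_0^1:=\min\{1,\max\{0,t\}\}$. The letters $C,c$ denote positive universal constants that may change between occurrences.

\section{Literature Review}\label{sec:lit}

\textbf{Computational part.}
Even when a score $z\in\R^K$ is fully observed, making it sparse can move it away from a sparse target $y$. Shen and Li~\cite{SL} proved the tight bound $\|H_s(z)-y\|^2\le\frac{3+\sqrt5}{2}\|z-y\|^2$. For $H_k$ with $k\gg s$ their factor is about $1+\sqrt{s/k}$. For $k>s$, the optimal relative concavity of Liu and Barber~\cite{LB} gives the factor $(1+s/k)^2$ by Cauchy--Schwarz. These operators are deterministic. Unbiased sparsification~\cite{Barnes} samples a support with prescribed marginals, as we do, but it minimizes the distance to $z$ subject to unbiasedness.

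In sparse recovery, approximating $z$ within a factor $1+\epsilon$ of its best $s$-term error takes $\Theta(\epsilon^{-1}s\log(K/s))$ measurements when $\epsilon$ is not too small, and $\Omega(\epsilon^{-2}s)$ if the answer must be $s$-sparse~\cite{GLPS,PW}. We borrow two ideas from Price and Woodruff~\cite{PW}: paying for estimation error with mass outside the largest coordinates, and proving lower bounds from Gaussian channel capacity. Our decoder also uses iterative hard thresholding~\cite{BD}, debiasing~\cite{ZZ} on independent measurements~\cite{JM}, and systematic sampling~\cite{Madow}.
\emph{The new ingredient is a rounding rule that has the optimal factor and enough slack to absorb the compression error.}

\textbf{Statistical part.}
The analysis in~\cite{LCW} builds on the random design theory of Hsu, Kakade and Zhang~\cite{HKZ}, and sums a bound over the $K$ coordinates.
\emph{We use the same decomposition, but control the residual as a single vector by a standard inequality~\cite{PS}, so that sparsity enters the bound.}

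\textbf{Specific results in multi-label classification.}
Output compression by compressed sensing is due to Hsu, Kakade, Langford and Zhang~\cite{HKLZ}, whose regret bounds contain a sparsity error of $\E[y\mid x]$. They also showed that compression inflates a linear loss by only $1+O(m^{-1/2})$, independently of $K$. Zhang and Scott~\cite{ZS} bound the multiclass excess risk by the coherence of the embedding. Randomized decoding has been used to bound a target loss by a surrogate loss, for finite output sets and uncompressed scores~\cite{vdH,Sakaue}. A factor $2$ from sampling a prediction goes back to Cover and Hart~\cite{CH}.
\emph{To our knowledge, neither the optimal factor for sparse outputs nor its attainability from compressed scores was known.}

\section{Main Results}\label{sec:main}

\subsection{Two-Stage Framework}

We allow predictions in $\cY_k$, where $k\ge s\ge1$. The setting of~\cite{LCW} is $k=s$, and we always take $k=s$ for binary outputs. Throughout, $\ell:=9k$, $K\ge3\ell$, and the number of rows of $\Phi$ is even. Define
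\begin{equation}\label{eq:kappa}
\kappa:=1+\gamma,\qquad
\gamma:=\begin{cases}\displaystyle\max_{N\in\mathbb N,\,N>k}\frac{s(N-k)}{N(N-s)}&\text{if }\cF=\R^K\text{ or }\R^K_+,\\[2mm] 1&\text{if }\cF=\{0,1\}^K.\end{cases}
\end{equation}
In the first case, $k=s$ gives $\kappa=2-1/(s+1)$. The derivative of the ratio in $N$ has the sign of $-N^2+2kN-ks$. Hence the maximum is attained at some $N\le2k$, and maximizing over real $N$ gives
\[
\kappa\le\frac{2}{1+\sqrt{1-s/k}}=1+\frac{s}{4k}+O\Big(\frac{s^2}{k^2}\Big).
\]
In both cases $s/(4k)\le\gamma\le s/k$; for the lower bound take $N=2k$.

\textbf{Training stage.}
This stage is that of~\cite{LCW}. Let $X\in\R^{d\times n}$ and $Y\in\R^{K\times n}$ hold the samples. The minimum-norm least squares regressors of $Y$ and of $\Phi Y$ on $X$ are
\begin{equation}\label{eq:commute}
\widehat Z=YX^\dagger,\qquad \widehat W=(\Phi Y)X^\dagger=\Phi\widehat Z.
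\end{equation}
Only $\widehat W$ is computed. The prediction stage therefore receives $\Phi z$, where the score $z=\widehat Zx$ does not depend on $\Phi$.

\textbf{Prediction stage.}
Let $q\in[0,1]^K$ satisfy $\sum_iq_i\le k$. Put $Q_i:=q_1+\dots+q_i$, draw $U$ uniformly from $[0,1)$, and set
\[
J(q):=\{i:[Q_{i-1},Q_i)\cap(U+\mathbb Z)\ne\emptyset\}.
\]
Then $|J(q)|\le k$ always, and $\Pr(i\in J(q))=q_i$.

\begin{definition}[Rounding]\label{def:round}
For $u\in\R^K$, define the random vector $R(u)\in\cY_k$ as follows.
\begin{itemize}
\item $\cF=\R^K$. If $\|u\|_0\le k$, let $R(u)=u$. Otherwise let $R(u)=u_{J(q)}$ with $q_i=[\kappa-\lambda/|u_i|]_0^1$. Here $q_i=0$ if $u_i=0$, and $\lambda>0$ is chosen so that $\sum_iq_i=k$, which is possible by continuity.
\item $\cF=\R^K_+$. Apply the preceding rule to $u_+$.
\item $\cF=\{0,1\}^K$. Let $R(u)$ be the indicator of $J(q)$ with $q_i=[2u_i-\lambda]_0^1$. Here $\lambda$ is the smallest number in $[1/2,\infty)$ for which $\sum_iq_i\le k$.
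\end{itemize}
\end{definition}

Let $A$ and $B$ be $\sqrt2$ times the upper and lower halves of $\Phi$. The vectors $Az$ and $Bz$ can be read from $\Phi z$. Algorithm~\ref{alg} defines the decoder, and our prediction at $x$ is $\Dec(\widehat Wx)$.

\begin{algorithm}[ht]
\caption{Debiased Randomized Decoding (for Second Stage)}\label{alg}
\textbf{Input:} $\Phi$, compressed score $\Phi z$, number of iterations $T\ge1$
\begin{algorithmic}[1]
\STATE From $h^0=0$, iterate $h^{t+1}=H_\ell\big(h^t+A^\top(Az-Ah^t)\big)$ and set $h=h^T$.
\STATE Debias: $u=h+B^\top(Bz-Bh)$.
\STATE Round: draw $R(u)$ as in Definition~\ref{def:round}.
\end{algorithmic}
\textbf{Output:} $\Dec(\Phi z):=R(u)$
\end{algorithm}

\begin{remark}[Computational complexity]
Lines 1--2 cost $O(K(m+\log K)T)$. The sum $\sum_iq_i$ is monotone and piecewise linear in $\lambda$, with at most $2K$ breakpoints, so line 3 costs $O(K\log K)$. For the values of $m$ below, the total is $O(KmT)$, as for the projected gradient method of~\cite{LCW}.
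\end{remark}

\subsection{Worst-Case Analysis for Arbitrary Samples}

\begin{assumption}\label{as:phi}
The entries of $\Phi$ are independent $\mathcal N(0,1/m)$ variables, independent of the data.
\end{assumption}

A matrix $G$ is \emph{$(r,\delta)$-RIP} if $|\|Gv\|^2-\|v\|^2|\le\delta\|v\|^2$ for all $r$-sparse $v$. Let $\cE$ be the event that $A$ is $(3\ell,1/4)$-RIP. By \cite[Theorem 9.2]{FR},
\begin{equation}\label{eq:rip}
\Pr(\cE)\ge1-2e^{-cm}\qquad\text{whenever }m\ge Ck\log(K/k).
\end{equation}

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{as:phi} holds and $m\ge Ck\log(K/k)$.

(a) For every $z\in\R^K$ and $y\in\cY_s$,
\[
\E_{\Phi,U}\big[\|\Dec(\Phi z)-y\|^2\,\big|\,\cE\big]\le\kappa\|z-y\|^2+4^{-T}\|z\|^2 .
\]

(b) Fix any law $\cP$ of $(z,y)$ on $\R^K\times\cY_s$ with finite second moments, and any $\tau\in(0,1)$. If also $m\ge C\log(4/\tau)$, then with probability at least $1-\tau$ over $\Phi$,
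\[
\E_{\cP,U}\|\Dec(\Phi z)-y\|^2\le\Big(\kappa+\frac{C\log(4/\tau)}{m}\Big)\E_\cP\|z-y\|^2+4^{-T}\E_\cP\|z\|^2 .
\]
If line 1 is replaced by exact minimization of $\|Ah-Az\|$ over $\ell$-sparse $h$, in analogy with~\eqref{eq:nearest}, both bounds hold without the term in $4^{-T}$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Its main step, Lemma~\ref{lem:round}, is the inequality
\[
\E_U\|R(u)-y\|^2\le\kappa\big(\|u-y\|^2-\|u-H_\ell(u)\|^2\big).
\]
The error caused by compression is proportional to the tail of $z$. Debiasing makes its first-order effect vanish on average, and the negative term above pays for its second-order effect. Hence a constant RIP parameter suffices for the exact factor $\kappa$.

\begin{remark}
By~\eqref{eq:commute}, part (b) applies to the empirical law of $(\widehat Zx^i,y^i)$ for an arbitrary training set. With probability at least $1-\tau$,
\[
\sum_{i=1}^n\E_U\|\Dec(\widehat Wx^i)-y^i\|^2\le\Big(\kappa+\frac{C\log(4/\tau)}m\Big)\|Y-\widehat ZX\|_F^2+4^{-T}\|Y\|_F^2 .
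\]
It applies equally to any test distribution with finite second moments. Least squares may also be replaced by ridge, kernel ridge or nearest-neighbor regression with fixed tuning parameters, since these methods commute with $\Phi$.
\end{remark}

For other constraint sets we have the following result, proved in Appendix~\ref{app:general}.

\begin{theorem}\label{thm:general}
Let $\cF\subseteq\R^K$ be any closed set with $\cY_s\neq\emptyset$, and let $\Phi$ be any $(2s,\delta)$-RIP matrix with $\delta<1$. For every $b\in\R^m$ there is a random $\widetilde y\in\cY_s$, whose law depends only on $(\cY_s,\Phi,b)$, such that
\[
\E\|\widetilde y-y\|^2\le\frac{2}{1-\delta}\|\Phi y-b\|^2\qquad\text{for all }y\in\cY_s.
\]
\end{theorem}

With $b=\widehat Wx$, this is the pointwise inequality behind \cite[Theorem 4]{LCW}, with $2$ in place of $4$. We do not claim that $\widetilde y$ can be sampled efficiently for general $\cF$.

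\subsection{Generalization Error Bounds for IID Samples}

Now let the samples be drawn independently from a law $\cD$ on $\R^d\times\cY_s$ with mean $(\mu_x,\mu_y)$. We keep the assumption of~\cite{LCW}.

\begin{assumption}\label{as:dist}
For all $w\in\R^{d+K}$, $\E\exp\ip{w}{(x-\mu_x,y-\mu_y)}\le\exp(\sigma^2\|w\|^2/2)$. The covariance of $x$ is positive definite.
\end{assumption}

Put $M:=\E xx^\top$, so that $Z_*=\E[yx^\top]M^{-1}$. The compressed risk $\cL^\Phi(W):=\E\|\Phi y-Wx\|^2$ is minimized by $W_*=\Phi Z_*$. Set
\[
\beta^2:=1+\frac{\sigma^2}{\lambda_{\min}(M)},\qquad
\nu^2:=\|\mu_y-Z_*\mu_x\|^2+\sigma^2\|Z_*\|_F^2+\sigma^2s\log\frac{eK}{s}.
\]

\begin{theorem}\label{thm:iid}
Suppose Assumptions~\ref{as:phi} and~\ref{as:dist} hold. Let $\tau\in(0,1/3)$ and $p:=\log(4/\tau)$. Suppose $m\ge C(k\log(K/k)+p)$ and $n\ge C\beta^4(d+p)$, and put $\epsilon_n:=C\beta^2\nu^2dp/n$. With probability at least $1-3\tau$, all of the following hold.

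(Uncompressed). $\cL(\widehat Z)\le\cL(Z_*)+\epsilon_n$.

(Compressed). $\cL^\Phi(\widehat W)\le\cL^\Phi(W_*)+2\epsilon_n$.

(Prediction). For a new sample $(x,y)\sim\cD$,
\[
\E_{\cD,U}\|\Dec(\widehat Wx)-y\|^2\le\Big(\kappa+\frac{Cp}{m}\Big)\big(\cL(Z_*)+\epsilon_n\big)+4^{-T}\E_\cD\|\widehat Zx\|^2 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:iid}. For fixed $\sigma$, $\lambda_{\min}(M)$ and $\tau$, the term $\epsilon_n$ is the estimation term of~\eqref{eq:old} with $s\log(eK/s)$ in place of $K$. For $k=s$, the number of rows needed to come within $\epsilon$ of the limiting factor drops from $\epsilon^{-2}s\log(K/\tau)$ to $s\log(K/s)+\epsilon^{-1}\log(4/\tau)$, and that factor drops from $4$ to $\kappa\le2$.

\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
In (a), (b) and (d), $\cD$ denotes a law on $\R^d\times\cY_s$ that satisfies Assumption~\ref{as:dist} and has $\cL(Z_*)>0$.

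(a) (Factor). For every $d\ge1$ there is a $\cD$ on which every randomized predictor with values in $\cY_k$ has risk at least $\kappa\cL(Z_*)$.

(b) (Rows). Let $32k\le d\le K$. There is a $\cD$ with the following property. If $W\in\R^{m\times d}$ and a randomized map $f:\R^m\to\R^K$ satisfy $\E\|f(Wx)-y\|^2\le(1+4s/k)\cL(Z_*)$, then $m\ge ck\log(d/k)$.

(c) (Confidence). Suppose Assumption~\ref{as:phi} holds, $0<\epsilon\le1/2$, and $e^{-\epsilon K/16}\le\tau<1$. Let $f$ be a randomized decoder with values in $\cY_k$. Suppose that for each $(z,y)\in\R^K\times\cY_s$,
\[
\Pr\nolimits_\Phi\Big(\E_f\|f(\Phi,\Phi z)-y\|^2\le(1+\epsilon)\kappa\|z-y\|^2\Big)\ge1-\tau .
\]
Then $16\epsilon m\ge\log(1/\tau)-20\log(2k)$.

(d) (Nearest point). Let $\cF=\{0,1\}^K$, $d=1$ and $0<\theta<1/2$. There is a $\cD$ on which the predictor~\eqref{eq:nearest}, run with $W_*$ and any $\Phi$ with $\Phi e_1\ne0$, has risk at least $4(1+2\theta)^{-2}\cL(Z_*)$.
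\end{theorem}

The proof is in Appendix~\ref{app:lower}. In (a) and (b) the predictor may know $\cD$. Since $\kappa\le1+s/k$, taking $d=K$ and $W=\Phi Z_*$ in (b) shows that the order $k\log(K/k)$ in Theorem~\ref{thm:main} is necessary for every choice of compression matrix. For regression with $d\ll K$, the bounds match whenever $\log(d/k)$ and $\log(K/k)$ are comparable. Part (c) shows that the term $\epsilon^{-1}\log(1/\tau)$ is necessary for Gaussian compression when $e^{-\epsilon K/16}\le\tau\le(2k)^{-40}$.

\section{Conclusion and Future Directions}\label{sec:conc}

The worst-case cost of requiring a sparse prediction is exactly the factor $\kappa$ in~\eqref{eq:kappa}. In the sense of Theorem~\ref{thm:main}(a), compression to $O(k\log(K/k))$ dimensions adds nothing to that cost.

Three questions remain. The first is whether the same factor can be attained with decoding time sublinear in $K$. The second is for which other sets $\cF$ the decoder of Theorem~\ref{thm:general} can be made efficient. The third concerns practice: the universal constants have not been optimized, no experiments are reported here, and a decoder that is optimal in the worst case need not beat~\eqref{eq:nearest} on a particular data set.

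\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
We use Lemmas~\ref{lem:round}--\ref{lem:gauss} of Appendix~\ref{app:lemmas}. Write
\[
\bar z:=H_\ell(z),\qquad z':=z-\bar z,\qquad r:=z-h,\qquad \zeta:=(B^\top B-I)r .
\]
Then $u=z+\zeta$. The residual $r$ depends on $A$ but not on $B$.

\textbf{Step-1.} \emph{The residual is controlled by the tail.}
Assume $\cE$ and put $\Delta^t:=h^t-\bar z$. The iterate $h^{t+1}$ is at least as close as $\bar z$ to $h^t+A^\top A(z-h^t)$. Expanding this inequality gives
\[
\|\Delta^{t+1}\|^2\le2\ip{(I-A^\top A)\Delta^t}{\Delta^{t+1}}+2\ip{Az'}{A\Delta^{t+1}} .
\]
The supports of $\Delta^t$ and $\Delta^{t+1}$ have a union of size at most $3\ell$. The RIP therefore gives $\|\Delta^{t+1}\|\le\frac12\|\Delta^t\|+\sqrt5\|Az'\|$, and so
\[
\|h-\bar z\|\le2^{-T}\|z\|+2\sqrt5\|Az'\|.
\]
An exact minimizer has $\|A(h-\bar z)\|\le2\|Az'\|$, so it obeys the same bound without the first term. Since $r=z'+\bar z-h$,
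\begin{equation}\label{eq:res}
\|r\|^2\le3\cdot4^{-T}\|z\|^2+60\|Az'\|^2+3\|z'\|^2 .
\end{equation}

\textbf{Step-2.} \emph{A bound for fixed $\Phi$.}
Lemmas~\ref{lem:round} and~\ref{lem:perturb} give
\begin{equation}\label{eq:master}
\E_U\|\Dec(\Phi z)-y\|^2\le\kappa\Big[\|z-y\|^2-\tfrac12\|z'\|^2+2\ip{\bar z-y}{\zeta}+9\|\zeta\|_{(\ell)}^2\Big].
\end{equation}
Fix $\eta:=1/500$. The constants in the conditions on $m$ are chosen large in terms of $\eta$.

\textbf{Step-3.} \emph{Part (a).}
Given $A$, we have $\E_B\zeta=0$, and Lemma~\ref{lem:gauss}(ii) with $p=1$ gives $9\E_B\|\zeta\|^2_{(\ell)}\le\eta\|r\|^2$. Since $\Pr(\cE)\ge1/2$ and $\E\|Az'\|^2=\|z'\|^2$, inequality~\eqref{eq:res} yields
\[
\E[\|r\|^2\mid\cE]\le123\|z'\|^2+3\cdot4^{-T}\|z\|^2 .
\]
Insert these bounds into~\eqref{eq:master}. As $123\eta<1/2$ and $3\eta\kappa<1$, part (a) follows.

\textbf{Step-4.} \emph{Part (b).}
Put $p:=\log(4/\tau)$, $L:=\E_\cP\|z-y\|^2$, $V:=\E_\cP\|z'\|^2$ and $Q:=\E_\cP\|r\|^2$. Because $y$ is $\ell$-sparse, $\|z'\|\le\|z-y\|$, and hence $\E_\cP\|\bar z-y\|^2\le4L$.

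By Markov's inequality, a random variable exceeds $e$ times its $L^p$ norm with probability at most $\tau/4$. Thus, by~\eqref{eq:rip} and Lemma~\ref{lem:gauss}(i), with probability at least $1-\tau/2$ both $\cE$ and $\E_\cP\|Az'\|^2\le2V$ hold. Fix such an $A$. Then~\eqref{eq:res} gives
\[
Q\le123V+3\cdot4^{-T}\E_\cP\|z\|^2 .
\]
Next apply both parts of Lemma~\ref{lem:gauss} to $B$. With probability at least $1-\tau/2$,
\[
9\E_\cP\|\zeta\|_{(\ell)}^2\le\eta Q,\qquad
2\E_\cP\ip{\bar z-y}{\zeta}\le C\sqrt{\frac{pLQ}{m}}\le\eta Q+\frac{C^2p}{4\eta m}L .
\]
The $\cP$-average of the right side of~\eqref{eq:master} is then at most $\kappa[(1+Cp/m)L-V/2+2\eta Q]$. As $246\eta<1/2$ and $6\eta\kappa<1$, part (b) follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

\begin{proof}
By the RIP, $y\mapsto\Phi y-b$ is a bi-Lipschitz map of the closed set $\cY_s$ onto its image $\mathcal S$, which is therefore closed. Minimize $\E\|\xi\|^2+\|\E\xi\|^2$ over laws of a random $\xi\in\mathcal S$. A minimizing sequence has bounded second moments, so it has a weakly convergent subsequence along which the means converge. The second moment is lower semicontinuous, so the limit is a minimizer. Let $\xi$ have this law, with mean $\mu$.

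Fix $w\in\mathcal S$, and mix the law with the point mass at $w$, with weight $t$. The derivative of the objective at $t=0^+$ is nonnegative:
\[
\|w\|^2-\E\|\xi\|^2+2\ip{\mu}{w-\mu}\ge0 .
\]
Equivalently, $\E\|\xi-w\|^2\le2\|w\|^2-2\|\mu\|^2$. Let $\widetilde y\in\cY_s$ be the preimage of $\xi$ and take $w=\Phi y-b$. Then
\[
(1-\delta)\E\|\widetilde y-y\|^2\le\E\|\xi-w\|^2\le2\|\Phi y-b\|^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:iid}}\label{app:iid}

\begin{proof}
\textbf{Step-1.} \emph{Decomposition.}
Let $\tilde x:=M^{-1/2}x$ and $\xi:=y-Z_*x$. Then $\E\tilde x\tilde x^\top=I$ and $\E\xi\tilde x^\top=0$. Let $\widehat S$ and $\widehat G$ be the sample means of $\tilde x\tilde x^\top$ and $\xi\tilde x^\top$. When $\widehat S$ is invertible,
\begin{equation}\label{eq:excess}
\cL(\widehat Z)-\cL(Z_*)=\|(\widehat Z-Z_*)M^{1/2}\|_F^2=\|\widehat G\widehat S^{-1}\|_F^2 .
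\end{equation}

\textbf{Step-2.} \emph{Moments.}
Let $j\ge2$. By Assumption~\ref{as:dist}, the centered linear form of $(x,y)$ with coefficient vector $w$ has $L^j$ norm at most $C\sigma\sqrt j\|w\|$. For unit $v$ we have $|\E\ip{v}{\tilde x}|\le1$, so $\|\ip{v}{\tilde x}\|_{L^j}\le C\beta\sqrt j$. Summing squares of coordinates and using the triangle inequality in $L^{j/2}$,
\[
\big\|\|\tilde x\|\big\|_{L^j}\le C\beta\sqrt{dj},\qquad
\big\|\|Z_*(x-\mu_x)\|\big\|_{L^j}\le C\sigma\|Z_*\|_F\sqrt j .
\]
Let $y'$ be an independent copy of $y$. The difference $y-y'$ is $2s$-sparse. Apply Jensen's inequality, and then~\eqref{eq:net} at sparsity $2s$ with exponent $j+\Lambda_{2s}$, to get
\[
\big\|\|y-\mu_y\|\big\|_{L^j}\le\big\|\|y-y'\|_{(2s)}\big\|_{L^j}\le C\sigma\sqrt{j+s\log(eK/s)} .
\]
Since $\xi=(\mu_y-Z_*\mu_x)+(y-\mu_y)-Z_*(x-\mu_x)$, we obtain $\|\|\xi\|\|_{L^j}\le C\nu\sqrt j$. By Cauchy--Schwarz and $j^j\le e^jj!$, for all integers $j\ge2$,
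\begin{equation}\label{eq:bern}
\E\|\xi\tilde x^\top\|_F^j\le\tfrac12\,j!\,b^j,\qquad b:=C\beta\nu\sqrt d .
\end{equation}

\textbf{Step-3.} \emph{Concentration.}
The inequality of~\cite{PS} states that the mean of $n$ i.i.d.\ centered Hilbert space vectors with the moment bounds~\eqref{eq:bern} has norm at most $2b(\sqrt{p/n}+p/n)$ with probability at least $1-2e^{-p}$. Hence $\|\widehat G\|_F^2\le16b^2p/n$ with probability at least $1-\tau/2$.

For unit $v$, the variable $\ip{v}{\tilde x}^2-1$ is centered, with subexponential norm at most $C\beta^2$. Apply Bernstein's inequality~\eqref{eq:scalar} on a $1/4$-net of the sphere of size at most $9^d$. This gives
\[
\Pr\big(\|\widehat S-I\|_{\rm op}>\tfrac12\big)\le2\cdot9^de^{-cn/\beta^4}\le\tau/2 .
\]
Together with~\eqref{eq:excess}, these bounds prove the uncompressed claim with probability at least $1-\tau$.

Now fix the sample. The compressed excess risk equals $\E_\cD\|\Phi(\widehat Z-Z_*)x\|^2$. By Lemma~\ref{lem:gauss}(i) and Markov's inequality, it is at most twice the uncompressed excess risk with probability at least $1-\tau$. Finally, apply Theorem~\ref{thm:main}(b) to the law of $(\widehat Zx,y)$ and take a union bound.
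\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
We first construct points $y_1,\dots,y_N\in\cY_s$, with $N\le2k$ and mean $\mu$, such that
\begin{equation}\label{eq:hard}
\|y_j-\mu\|^2=L_0>0\ \text{ for all }j,\qquad \frac1N\sum_{j}\|v-y_j\|^2\ge\kappa L_0\ \text{ for all }v\in\cY_k .
\end{equation}
The average in~\eqref{eq:hard} equals $L_0+\|v-\mu\|^2$. For binary outputs, take $y_1=0$ and $y_2=e_1$. Then $L_0=1/4$ and $\|v-\mu\|^2\ge1/4$. Otherwise, let $N$ attain the maximum in~\eqref{eq:kappa}, and let the $y_j$ be the indicators of the $N$ cyclic intervals of length $s$ in $\{1,\dots,N\}$. Then $\mu$ has $N$ entries equal to $s/N$, $L_0=s(N-s)/N$, and $\|v-\mu\|^2\ge(N-k)s^2/N^2=\gamma L_0$.

\medskip\textbf{Part (a).}
Let $x$ be uniform on $\{0,1\}^d$ and let $y=x_1y_J$, with $J$ uniform and independent of $x$. Then $Z_*x=x_1\mu$ and $\cL(Z_*)=L_0/2$. By~\eqref{eq:hard}, every predictor has risk at least $\kappa L_0/2$.

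\medskip\textbf{Part (b).}
In this part put $N:=s+\lfloor k/32\rfloor$, $b:=\lfloor d/N\rfloor$ and $\rho:=s/N$. Then $k/32\le N\le2k$, $b\ge16$, and $b\ge d/(4k)\ge\sqrt{d/k}$. Regard $\R^d$ as a coordinate subspace of $\R^K$, and choose in it $N$ disjoint blocks of $b$ coordinates.

Let $\omega$ have a single $1$ in each block, at independent uniform positions, and zeros elsewhere. Let $y$ keep a uniformly random set of $s$ of these ones. Let $x=\omega+g$, with independent $g\sim\mathcal N(0,I_d/(40b))$. Assumption~\ref{as:dist} holds, and $\E[y\mid\omega,x]=\rho\omega$. Hence every predictor $\widehat y$ satisfies
\[
\E\|\widehat y-y\|^2=s(1-\rho)+\E\|\widehat y-\rho\omega\|^2 .
\]
Using $\rho x$, restricted to the blocks, gives $\cL(Z_*)\le s(1-\rho)+\rho^2N/40$. The hypothesis therefore implies that $\widehat\omega:=f(Wx)/\rho$ satisfies
\[
\E\|\widehat\omega-\omega\|^2\le\frac{4s}{k}\cdot\frac{s(1-\rho)}{\rho^2}+\frac{5N}{40}=\frac{4N(N-s)}k+\frac N8\le\frac N4 .
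\]
In each block, guess the position of the $1$ to be that of the largest entry of $\widehat\omega$. A wrong guess forces squared error at least $1/2$ in that block, so the expected number of wrong guesses is at most $N/2$. Fano's inequality, applied to each block, gives
\[
I(\omega;Wx)\ge N\log b-N\log2-\tfrac N2\log b=\tfrac N2\log(b/4)\ge ck\log(d/k).
\]
To bound this information from above, we may assume that $W$ has at most $m$ rows and that they are orthonormal. We have $\mathrm{Cov}(\omega)\preceq I/b$, and the Gaussian maximizes entropy for a given covariance. Thus $I(\omega;Wx)\le\frac m2\log41$, which proves (b).

\medskip\textbf{Part (c).}
If $m\ge K$, the claim follows from the lower bound on $\tau$, so let $m<K$. Use the points in~\eqref{eq:hard} and put $w_j:=y_j-\mu$. Independently of $\Phi$, draw $g\sim\mathcal N(0,\varsigma^2I_K)$ with $\varsigma^2:=\epsilon L_0/(8K)$. Set
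\[
z_0:=\mu+g,\qquad z_j:=\mu+\epsilon w_j+g\quad(1\le j\le N),
\]
and let $P_j$ be the law of $(\Phi,\Phi z_j)$. For $j\ge1$, let $F_j$ be the set of inputs on which $\E_f\|f-y_j\|^2\ge\kappa L_0$. By~\eqref{eq:hard}, these sets cover all inputs.

By Gaussian tail bounds, $\|g\|^2\le\epsilon L_0/4$ and $|\ip{g}{w_j}|\le\epsilon L_0/8$ both hold, except with probability $(2/e)^{K/2}+2e^{-\epsilon K/16}\le3\tau$. When they hold,
\[
\|z_j-y_j\|^2\le(1-\epsilon)^2L_0+\epsilon L_0/2\le(1-\epsilon)L_0 .
\]
Since $(1+\epsilon)(1-\epsilon)<1$, the hypothesis gives $P_j(F_j)\le4\tau$.

Let $\Pi$ be the orthogonal projection onto the row space of $\Phi$. Under $P_0$ we have $dP_j/dP_0=\exp(X_j-v_j/2)$, where, given $\Phi$, the variable $X_j$ is centered Gaussian with variance
\[
v_j=\epsilon^2\|\Pi w_j\|^2/\varsigma^2=8\epsilon K\alpha_j,\qquad \alpha_j:=\|\Pi w_j\|^2/L_0 .
\]
With $v:=\max_jv_j$, we have $\E[\max_j(-X_j)\mid\Phi]\le\sqrt{2v\log N}\le v/2+\log N$. The covering property and Jensen's inequality now give
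\[
4N\tau\ge\sum_jP_j(F_j)\ge\E_{P_0}\min_je^{X_j-v_j/2}\ge N^{-1}e^{-\E v}.
\]
By rotation invariance, $\alpha_j$ times an independent $\chi^2_K$ variable has the law $\chi^2_m$. Jensen's inequality gives $\E e^{K\alpha_j/4}\le\E e^{\chi_m^2/4}=2^{m/2}$, so $\E\max_jK\alpha_j\le4\log N+2m$. Thus $\E v\le16\log N+16\epsilon m$, and
\[
\log(1/\tau)\le\log4+18\log N+16\epsilon m\le20\log(2k)+16\epsilon m .
\]

\textbf{Part (d).}
Let $(x,y)=(\frac12-\theta,e_1)$ with probability $\frac12+\theta$, and let $(x,y)=(\frac12+\theta,0)$ otherwise. Then $\E[(y-xe_1)x]=0$, so $Z_*=e_1$ and $\cL(Z_*)=(\frac12+\theta)^2$. In both cases, $W_*x=x\Phi e_1$ is strictly closer to $\Phi(e_1-y)$ than to $\Phi y$. The predictor~\eqref{eq:nearest} therefore never returns $y$, and its loss is at least $1$.
\end{proof}

\subsection{Technical Lemmas}\label{app:lemmas}

\begin{lemma}[Rounding with slack]\label{lem:round}
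For all $u\in\R^K$ and $y\in\cY_s$,
\[
\E_U\|R(u)-y\|^2\le\kappa\big(\|u-y\|^2-\|u-H_\ell(u)\|^2\big).
\]
\end{lemma}

\begin{proof}
\textbf{Case $\cF=\R^K$.}
The claim is immediate if $\|u\|_0\le k$. Otherwise, order the coordinates so that $|u_i|$, and hence $q_i$, is nonincreasing. Put $a_i:=\kappa-q_i$ and $w_i:=a_i|u_i|$. By the definition of $q$,
\[
w_i=\gamma|u_i|\ge\lambda\ \text{ if }q_i=1,\qquad
w_i=\lambda\ \text{ if }0<q_i<1,\qquad
w_i=\kappa|u_i|\le\lambda\ \text{ if }q_i=0 .
\]
In particular, $w_i$ is nonincreasing. Coordinate $i$ contributes
\[
q_i(u_i-y_i)^2+(1-q_i)y_i^2-\kappa(u_i-y_i)^2=2a_iu_iy_i-\gamma y_i^2-a_iu_i^2
\]
to $\E\|R(u)-y\|^2-\kappa\|u-y\|^2$. The expression $2a_iu_iy_i-\gamma y_i^2$ is at most $w_i^2/\gamma$, and it is nonzero for at most $s$ indices. Let $\Delta$ be the left side of the lemma minus its right side. Then
\[
\Delta\le\sum_{i\le s}\frac{w_i^2}{\gamma}-\sum_{i\le\ell}\frac{w_i^2}{a_i}+\sum_{i>\ell}q_iu_i^2 .
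\]
Let $N\ge k$ be the number of positive $q_i$. For $i\le s$, either $w_i=\lambda$ or $a_i=\gamma$, so $w_i^2(1/\gamma-1/a_i)=\lambda^2(1/\gamma-1/a_i)$. For $s<i\le N$ we have $w_i\ge\lambda$. For $\ell<i\le N$ we have $q_i\le k/\ell=1/9$, so $w_i=\lambda$. Therefore
\begin{equation}\label{eq:delta}
\frac{\Delta}{\lambda^2}\le\frac s\gamma-\sum_{i\le\min\{N,\ell\}}\frac1{a_i}+\sum_{\ell<i\le N}\frac{q_i}{a_i^2}.
\end{equation}
If $N\le\ell$, the last sum is empty, and Cauchy--Schwarz gives
\[
\sum_{i\le N}\frac1{a_i}\ge\frac{N^2}{\kappa N-k}\ge\frac s\gamma .
\]
The last inequality rearranges to $\gamma N(N-s)\ge s(N-k)$. This holds by~\eqref{eq:kappa} for $N>k$, and trivially for $N=k$.

If $N>\ell$, multiply~\eqref{eq:delta} by $\kappa$. Using $s/\gamma\le4k$, $a_i\le\kappa$, and $a_i\ge8\kappa/9$ for $i>\ell$, we get
\[
\frac{\kappa\Delta}{\lambda^2}\le(s+4k)-9k+\frac{81}{64}k<0 .
\]

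\textbf{Case $\cF=\R_+^K$.}
Apply the first case to $u_+$. The claim follows from the two inequalities
\[
\|u-y\|^2\ge\|u_+-y\|^2+\|u-u_+\|^2,\qquad
\|u-H_\ell(u)\|^2\le\|u_+-H_\ell(u_+)\|^2+\|u-u_+\|^2 .
\]
The first uses $y\ge0$. The second compares $H_\ell(u)$ with the $\ell$-sparse vector $H_\ell(u_+)$.

\textbf{Case $\cF=\{0,1\}^K$.}
The vector $q$ is the Euclidean projection of $2u-\frac12\mathbf 1$ onto the convex set $\{v\in[0,1]^K:\sum_iv_i\le k\}$, which contains $y$. Since $\E\|R(u)-y\|^2=\sum_i(q_i+y_i-2q_iy_i)$ and $y_i^2=y_i$,
\[
\E\|R(u)-y\|^2-2\|u-y\|^2+2\|u-q\|^2=2\ip{y-q}{2u-\tfrac12\mathbf 1-q}\le0 .
\]
It remains to show that $\|u-q\|\ge\|u-H_\ell(u)\|$. This is clear if $\|q\|_0\le\ell$. Otherwise, order the coordinates so that $u_i$ is nonincreasing. Then $q_i>0$ for $i\le\ell$, and $q_i<1$ for $i>k$. Whenever $0<q_i<1$ we have $2u_i-q_i=\lambda$. Hence
\[
(u_i-q_i)^2=\frac{(\lambda-q_i)^2}{4}\ge\frac{\lambda^2}4-\lambda q_i\quad(k<i\le\ell),\qquad
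(u_i-q_i)^2=u_i^2-\lambda q_i\quad(i>\ell).
\]
Summing, and using $\ell-k=8k$ and $\lambda\ge1/2$,
\[
\|u-q\|^2\ge\sum_{i>\ell}u_i^2+2k\lambda^2-k\lambda\ge\|u-H_\ell(u)\|^2 .\qedhere
\]
\end{proof}

\begin{lemma}[Perturbation]\label{lem:perturb}
Let $z,\zeta,y\in\R^K$, $u=z+\zeta$ and $\bar z=H_\ell(z)$. Then
\[
\|u-y\|^2-\|u-H_\ell(u)\|^2\le\|z-y\|^2-\tfrac12\|z-\bar z\|^2+2\ip{\bar z-y}{\zeta}+9\|\zeta\|_{(\ell)}^2 .
\]
\end{lemma}

\begin{proof}
Let $S$ and $S'$ be the sets of $\ell$ indices selected by $H_\ell$ for $u$ and for $z$, respectively. Put $t:=\|z-z_S\|$, so that $t\ge\|z-\bar z\|$. The left side of the lemma equals $\|u_S\|^2-2\ip{u}{y}+\|y\|^2$, and
\[
\|u_S\|^2=\|z\|^2-t^2+2\ip{\bar z}{\zeta}+2\ip{z_{S\setminus S'}-z_{S'\setminus S}}{\zeta}+\|\zeta_S\|^2 .
\]
Both $z_{S\setminus S'}$ and $z_{S'\setminus S}$ are $\ell$-sparse and have norm at most $t$. The last two terms thus total at most
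\[
4t\|\zeta\|_{(\ell)}+\|\zeta\|_{(\ell)}^2\le t^2/2+9\|\zeta\|_{(\ell)}^2 .
\]
Substituting proves the lemma.
\end{proof}

The last lemma rests on two standard facts. The first is Bernstein's inequality \cite[Corollary 2.8.3]{Ver}. The mean $\bar X$ of $n$ independent centered variables with subexponential norm at most $b$ satisfies
\begin{equation}\label{eq:scalar}
\Pr(|\bar X|\ge t)\le2\exp\big(-cn\min\{t^2/b^2,t/b\}\big).
\end{equation}
Integrating gives $\|\bar X\|_{L^p}\le Cb(\sqrt{p/n}+p/n)$ for $p\ge1$.

The second is a net bound. For $1\le a\le K$ put $\Lambda_a:=a\log(5eK/a)$. The union of $1/2$-nets of all coordinate spheres on $a$ coordinates can be chosen as a set $\mathcal M$ of at most $e^{\Lambda_a}$ unit vectors, and it satisfies $\|w\|_{(a)}\le2\max_{v\in\mathcal M}\ip{v}{w}$. Bounding the maximum of $j$-th powers by their sum, any random $w\in\R^K$ obeys
\begin{equation}\label{eq:net}
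\big\|\|w\|_{(a)}\big\|_{L^j}\le2e\sup_{\|v\|=1}\|\ip{v}{w}\|_{L^j}\qquad\text{for }j\ge\Lambda_a .
\end{equation}
Note that $\Lambda_\ell\le Ck\log(K/k)$.

\begin{lemma}[Gaussian moments]\label{lem:gauss}
Let $G$ be one of $A,B,\Phi$. Let $(v,r)$ be a pair of random vectors with finite second moments, independent of $G$, and let $\bar\E$ average over this pair only. If $p\ge1$ and $2p+\Lambda_\ell\le m$, then, with $L^p$ norms taken over $G$,
\begin{align*}
\text{(i)}\quad&\big\|\bar\E\ip{v}{(G^\top G-I)r}\big\|_{L^p}\le C\sqrt{p/m}\,\big(\bar\E\|v\|^2\,\bar\E\|r\|^2\big)^{1/2},\\
\text{(ii)}\quad&\big\|\bar\E\|(G^\top G-I)r\|_{(\ell)}^2\big\|_{L^p}\le C\,\frac{p+\Lambda_\ell}{m}\,\bar\E\|r\|^2 .
\end{align*}
\end{lemma}

\begin{proof}
Fix $v$ and $r$. The variable $\ip{v}{(G^\top G-I)r}$ is the mean of at least $m/2$ independent copies of $\ip{g}{v}\ip{g}{r}-\ip{v}{r}$, with $g$ standard Gaussian. These are centered and have subexponential norm at most $C\|v\|\|r\|$. By~\eqref{eq:scalar},
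\[
\|\ip{v}{(G^\top G-I)r}\|_{L^j}\le C\sqrt{j/m}\,\|v\|\|r\|\qquad(1\le j\le m).
\]
Taking $j=p$, Minkowski's integral inequality and Cauchy--Schwarz give (i). Taking $j=2p+\Lambda_\ell$ in~\eqref{eq:net} gives, for fixed $r$,
\[
\big\|\|(G^\top G-I)r\|_{(\ell)}^2\big\|_{L^p}\le\big\|\|(G^\top G-I)r\|_{(\ell)}\big\|_{L^j}^2\le C\,\frac jm\,\|r\|^2 .
\]
Minkowski's integral inequality then gives (ii).
\end{proof}

\end{document}
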